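# FINITENESS OF JUNCTION POINTS FOR A PARABOLIC CONTROL PROBLEM WITH ONE FIRST-ORDER STATE CONSTRAINT AND A TIME-ANALYTIC TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat equation with a cubic term, a control acting on an arbitrary open subset, and a quadratic tracking cost. The state constraints hold at each time and are linear or quadratic integrals in space, with regular weights. The target is analytic in time (for instance constant) and only square integrable in space. For a single constraint, inactive at both ends of the time interval, we prove that every regular extremal has finitely many junction points, is analytic between them, and satisfies strict complementarity. For such targets, the geometric hypotheses in the second-order theory of Bonnans and Jaisson therefore always hold. For a bound on the $L^2$ norm and a dissipative nonlinearity, every local solution is covered, and the number of junction points is bounded in terms of bounds on the data and the control, uniformly in the control region. With $m$ constraints, the junction set of a regular extremal has an empty $m$th derived set. An example with time-independent data shows that two constraints can produce infinitely many boundary arcs. The method is to continue the optimality system to complex times, where it becomes a well-posed Schrödinger system.

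**Keywords:** Optimal control, parabolic equations, state constraints, junction points, strict complementarity, chattering, unique continuation.

**AMS Classification** 49K20, 49N60, 35K58, 35B60.

## 1. Introduction.

Much of the theory of state constrained optimal control starts from a description of the times at which the constraint is active. For ordinary differential equations, no-gap second-order conditions and the shooting algorithm are analyzed by Bonnans and Hermant [3] for trajectories with finitely many junction points. Recent numerical methods, such as that of Trélat and Mortari [12], take the number of arcs and the orders of contact as inputs. For parabolic equations we refer to Casas [5] for first-order conditions, and to Meidner, Rannacher and Vexler [8] for the discretization of constraints that are integral in space. Bonnans and Jaisson [4] brought the analysis by arcs to a semilinear heat equation with a bound on the $L^2$ norm of the state. Their second-order necessary condition assumes that the contact set consists of finitely many arcs and points, and that the support of the multiplier is the union of the arcs. A finite arc property is also assumed by Aronna, Bonnans and Kröner [2] for a control-affine problem. These hypotheses bear on the unknown solution, and we know of no earlier result deriving them from the data.

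In finite dimension, analyticity often excludes an accumulation of switchings. See Sussmann [11] for piecewise analytic vector fields, Albrecht and Berg [1] for geodesics around an obstacle, and Pang and Shen [9] for complementarity systems. Those arguments use Taylor expansions at a switching time and a well-posed Cauchy problem. Here the state and costate evolve in opposite directions of time, and the control is cut off sharply in space, so that neither tool is at hand. Switching theorems for the heat equation, such as those of Tröltzsch and Wachsmuth [13], use a costate that solves a homogeneous equation and is analytic whatever the control. With a state constraint the costate is driven by the multiplier, and is not analytic at entry and exit points.

In this paper the target is analytic in time, and we study regular extremals: those for which the gradients of the active constraints, restricted to the control region, are independent. The problem is stated in section 2. In section 3 we write the optimality system as an analytic equation plus a remainder, which is dominated by a finite dimensional function of the state and costate. Section 4 contains the main step: this function either vanishes locally or has isolated zeros of finite order. In section 5 we deduce that, for one constraint inactive at the initial and final times, both hypotheses of [4] hold (theorem 5.1). For the constraint of [4] and a dissipative nonlinearity we bound the number of junction points (theorem 5.3). For $m$ constraints we show that junction points can accumulate only to depth $m-1$ (theorem 5.5). In section 6 we show that they can indeed accumulate when $m=2$. Control bounds, constraints that are pointwise in space, and the problem of [2] are not treated.

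## 2. Framework.

Let $\Omega$ be a bounded open subset of $\mathbb R^n$, $n\le3$, with $C^2$ boundary, and let $\omega\subset\Omega$ be open and nonempty. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $H:=L^2(\Omega)$, and $\chi$ for multiplication by the indicator function of $\omega$. Let $A:=-\Delta$, with domain $V:=H^2(\Omega)\cap H^1_0(\Omega)$ and first eigenvalue $\lambda_1$. Since $n\le3$, we have $H_0^1\subset L^6$, and $V$ is an algebra contained in $L^\infty$. The letter $K$ denotes constants that may change from line to line.

Given $\gamma\in\mathbb R$, $y_0\in H^1_0(\Omega)$ and $u\in L^2(\omega\times(0,T))$, extended by zero, the state equation is

$$\dot y+Ay+\gamma y^3=\chi u,\qquad y(0)=y_0. \tag{2.1}$$

States belong to $\mathcal Y:=L^2(0,T;V)\cap H^1(0,T;H)\subset C([0,T];H^1_0)$. The state constraints are

$$g_i(y(t))\le0,\quad t\in[0,T],\quad 1\le i\le m,\qquad g_i(\varphi):=\tfrac12(\rho_i\varphi,\varphi)+(c_i,\varphi)-C_i. \tag{2.2}$$

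For some $N>0$, the problem is

$$\operatorname*{Min}_{u,y}\ \tfrac12\int_0^T\big(|y-y_d|^2+N|u|^2\big)\,\mathrm dt\quad\text{subject to (2.1)-(2.2).} \tag{P}$$

We assume throughout that

$$\rho_i\in C^2(\bar\Omega),\qquad c_i\in V,\qquad g_i(y_0)<0, \tag{2.3}$$

$$y_d:(0,T)\to H\ \text{ is bounded and real analytic.} \tag{2.4}$$

The *model constraint*, studied in [4], is the case $m=1$, $g(\varphi)=\frac12|\varphi|^2-C$.

Set $a_i(\varphi):=\rho_i\varphi+c_i$ and $h_i(t):=-g_i(y(t))$. The *contact sets* are $I_i:=\{t\in[0,T];\ h_i(t)=0\}$. A feasible pair $(u,y)$ is an *extremal* if there are finite measures $\mu_i\ge0$, carried by $I_i$, and a bounded costate $p:[0,T]\to H_0^1$ such that, with $f:=y-y_d-3\gamma y^2p$,

$$p(t)=\int_t^Te^{-(s-t)A}f(s)\,\mathrm ds+\sum_j\int_{(t,T]}e^{-(s-t)A}a_j(y(s))\,\mathrm d\mu_j(s), \tag{2.5}$$

$$Nu+\chi p=0. \tag{2.6}$$

We have $|y^2p|\le K|\nabla p|$ and $|\nabla e^{-sA}\varphi|\le s^{-1/2}|\varphi|$. Hence, for given $\mu$, the Volterra equation (2.5) has a unique bounded solution, and

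$$|\nabla p(t)|\le K\big(1+|\mu((t,T])|\big), \tag{2.7}$$

with $K$ independent of $\mu$. By Fubini's theorem, this is the costate defined by transposition in [4]. An extremal is *regular* if

$$\text{for each }t,\text{ the functions }\chi a_i(y(t))\text{ such that }t\in I_i\text{ are linearly independent.} \tag{2.8}$$

Thus the constraints are of first order. For the model constraint, (2.8) is the nondegeneracy condition of [4].

A local solution satisfying (2.8) is an extremal, by the argument of [4, section 3.1]. Indeed, it has a nonzero generalized multiplier, since the cone of nonpositive continuous functions has interior points. If the coefficient of the cost were zero, then $\chi p=0$. The costate equation restricted to $\omega$ would give $\sum_j\chi a_j(y)\mu_j=0$, and so $\mu=0$, which is excluded.

A *boundary arc* is a connected component of some $I_i$ having positive length, and a *touch point* is an isolated point of some $I_i$. The set of *junction points* is

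$$\mathcal T:=(0,T)\cap\bigcup_i\partial I_i .$$

When $m=1$ we drop the index. As in [4], the contact set has a *finite structure* if it is a finite union of boundary arcs and touch points. *Strict complementarity* then means that $\operatorname{supp}\mu$ is the union of the boundary arcs.

## 3. First-order analysis.

**3.1. Regularity of the multiplier.** For $X=(y,p)$ in $E:=V\times V$, and with $a_i=a_i(y)$, define

$$\begin{aligned}
Y&:=-Ay-\gamma y^3-\chi p/N, & \Pi&:=Ap+3\gamma y^2p-y+y_d(t),\\
M_{ij}&:=(\chi a_i,a_j)/N, & F_i&:=(Aa_i+3\gamma y^2a_i-\rho_iY,\,Y)+(\chi a_i,\Pi)/N .
\end{aligned} \tag{3.1}$$

Along an extremal we write $M(t)$ and $F(t)$ for the values at $(t,X(t))$.

PROPOSITION 3.1. *For a regular extremal, $X$ is continuous from $(0,T)$ into $E$ and locally Lipschitz into $H\times H$. On $(0,T)$ the measure $\mu$ has a locally bounded density $\eta$, the function $h$ belongs to $W^{2,\infty}_{\rm loc}$, and a.e.*

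$$\dot y=Y,\qquad \dot p=\Pi-\sum_j\eta_ja_j, \tag{3.2}$$

$$\ddot h+M\eta=F,\qquad \eta_ih_i=\eta_i\dot h_i=\eta_i\ddot h_i=0 . \tag{3.3}$$

We need the following lemma, whose proof adapts an argument of Hager [7].

LEMMA 3.2. *Let $h$, with values in $\mathbb R^m_+$, be continuous and have one-sided derivatives near a compact interval $J$. Let $\mu_i\ge0$ be finite measures carried by the zeros of $h_i$. Let $M_*$ be a symmetric matrix with least eigenvalue $\kappa>0$, and let $0<\theta\le1$. Assume that, for $s\le t$ in $J$,*

$$\big|\dot h(t^+)-\dot h(s^-)+M_*\mu([s,t])\big|\le\frac{\kappa}{2m}|\mu([s,t])|+K(t-s)^\theta. \tag{3.4}$$

*Then $|\mu([s,t])|\le K'(t-s)^\theta$, where $K'$ depends only on $m$, $K$, $\kappa$ and $|M_*|$.*

*Proof.* We use induction on the number of indices $i$ such that $h_i$ has a zero in $[s,t]$. If there is none, $\nu:=\mu([s,t])$ vanishes. Otherwise, for each such $i$, let $s_i\le t_i$ be the first and last zeros. The induction hypothesis applies to compact subintervals of $[s,s_i)$ and $(t_i,t]$, so that $\nu-\mu([s_i,t_i])=O((t-s)^\theta)$. Since $\dot h_i(s_i^-)\le0\le\dot h_i(t_i^+)$, inequality (3.4) on $[s_i,t_i]$ gives

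$$(M_*\nu)_i\le\frac\kappa{2m}|\nu|+O((t-s)^\theta).$$

The other components of $\nu$ vanish. Multiplying by $\nu_i\ge0$ and summing, we get $\frac\kappa2|\nu|^2\le O((t-s)^\theta)|\nu|$. $\square$

*Proof of proposition 3.1.* a) We have $|(e^{-sA}-1)\varphi|\le s^{1/2}|\nabla\varphi|$ and $|y(t)-y(s)|\le K|t-s|^{1/2}$. With (2.5) and (2.7), this gives for $0\le s<t\le T$

$$\Big|p(t)-p(s)+\sum_ja_j(y(t))\,\mu_j((s,t])\Big|\le K\big(1+|\mu((s,T])|\big)(t-s)^{1/2}, \tag{3.5}$$

with $K$ independent of $\mu$. In particular $p$ has one-sided limits in $H$. Moreover,

$$\dot h_i=(\nabla a_i,\nabla y)+\gamma(a_i,y^3)+(\chi a_i,p)/N . \tag{3.6}$$

Since $\dot y+Ay$ is bounded in $H$, Duhamel's formula shows that $y$ is locally of class $C^{1/4}$ from $(0,T]$ into $H^1_0$. Hence, locally in $(0,T)$,

$$\big|\dot h(t^+)-\dot h(s^-)+M(t)\mu([s,t])\big|\le K(t-s)^{1/4}.$$

Fix $t_*\in(0,T)$ and discard the constraints that are inactive at $t_*$. Then $M_*:=M(t_*)$ is positive definite by (2.8). As $M$ is continuous, (3.4) holds near $t_*$ with $\theta=1/4$. By lemma 3.2 and (3.5), $p$ is locally Hölder continuous in $H$.

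b) Now $\dot y+Ay$ is locally Hölder continuous in $H$. By [10, section 4.3], $y\in C((0,T);V)\cap C^1((0,T);H)$. It follows that $f$ is locally Hölder continuous in $H$, so the first term of (2.5) has the same regularity as $y$. The second term is continuous in $V$ on $(0,T)$, because $a_j(y)$ is, and $\mu$ has no atom there. Fubini's theorem then gives $\mathrm dp=\Pi\,\mathrm dt-\sum_ja_j\,\mathrm d\mu_j$.

By symmetry of $A$, the function $(a_i(y),Ay)$ is of class $C^1$, with derivative $(\rho_i\dot y,Ay)+(Aa_i,\dot y)$. Differentiating (3.6), we obtain $\mathrm d\dot h=F\,\mathrm dt-M\,\mathrm d\mu$. Therefore lemma 3.2 applies with $\theta=1$. The last relations in (3.3) hold because $\dot h_i=\ddot h_i=0$ a.e. on $I_i$. $\square$

**3.2. The reduced optimality system.** Fix a regular extremal and $t_*\in(0,T)$. A *splitting* at $t_*$ is a partition $(\mathcal B,\mathcal R)$ of the indices active at $t_*$ such that $h_{\mathcal B}$ vanishes near $t_*$. The choice $\mathcal B=\emptyset$ is always possible. Near $t_*$, (3.3) gives $\eta_{\mathcal B}=M_{\mathcal{BB}}^{-1}(F_{\mathcal B}-M_{\mathcal{BR}}\eta_{\mathcal R})$, and so

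$$\ddot h_{\mathcal R}+S\eta_{\mathcal R}=\Phi, \tag{3.7}$$

where

$$S:=M_{\mathcal{RR}}-M_{\mathcal{RB}}M_{\mathcal{BB}}^{-1}M_{\mathcal{BR}},\qquad \Phi:=F_{\mathcal R}-M_{\mathcal{RB}}M_{\mathcal{BB}}^{-1}F_{\mathcal B}.$$

We put $\Phi:=0$ if $\mathcal R=\emptyset$. The matrix $S$ is positive definite and Lipschitz in time. Multiplying (3.7) by $\eta_{\mathcal R}$ and using (3.3), we get

$$|\eta_{\mathcal R}|\le K|\Phi|. \tag{3.8}$$

Set $X_d:=(0,y_d)$ and

$$\mathcal AX:=(-Ay-\chi p/N,\ Ap-y),\qquad \mathcal N(t,X):=\Big(-\gamma y^3,\ 3\gamma y^2p-\sum_{j\in\mathcal B}(M_{\mathcal{BB}}^{-1}F_{\mathcal B})_j\,a_j\Big).$$

Then (3.2) reads, near $t_*$,

$$\dot X=\mathcal AX+\mathcal N(t,X)+X_d(t)+b(t), \tag{3.9}$$

where $b$ is linear in $\eta_{\mathcal R}$. By (3.8),

$$\|b(t)\|_E\le K|\Phi(t,X(t))|. \tag{3.10}$$

We now complexify the spaces, and extend the scalar products in (3.1) bilinearly. By (2.4) and the algebra property of $V$, the mappings $\mathcal N$ and $\Phi$ are holomorphic near $(t_*,X(t_*))$ in $\mathbb C\times E$, and $\mathcal N$ takes its values in $E$.

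The operator $\mathcal A$ generates no semigroup, in either direction of time. However, $i\mathcal A$ is a bounded perturbation of a skew-adjoint operator in $H\times H$, with domain $E$. It therefore generates a strongly continuous group $U(v)=e^{iv\mathcal A}$ on $H\times H$, see [10, section 3.1]. This group is also strongly continuous on the domain $E$, even though $\chi$ need not preserve $V$. The number

$$L:=\sup_{|v|\le1}\|U(v)\|_{\mathcal L(E)}$$

has a bound that does not depend on $\omega$.

## 4. Extension to complex times.

We write $z=t+iv$ and $\bar\partial:=\partial_t+i\partial_v$, omitting the usual factor $\frac12$. Derivatives are taken in the sense of distributions.

THEOREM 4.1. *Near $t_*\in(0,T)$, let $X$ be continuous in $E$ and Lipschitz in $H\times H$, and satisfy (3.9)-(3.10). Here $\mathcal N$ and $\Phi$ are any mappings holomorphic near $(t_*,X(t_*))$, with values in $E$ and $\mathbb C^k$. Set $\phi(t):=\Phi(t,X(t))$. Then one of the following holds.*

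(i) *The function $\phi$ vanishes near $t_*$, and $X$ is analytic there with values in $E$.*

(ii) *There are an integer $q\ge0$ and a vector $\phi_0\ne0$ such that*

$$\phi(t)=(t-t_*)^q\big(\phi_0+O(|t-t_*|^{1/2})\big). \tag{4.1}$$

The proof uses two lemmas. In the first we start from each $X(t)$ and solve (3.9), without the term $b$, in the imaginary direction.

LEMMA 4.2. *Under these hypotheses, $X$ has a continuous extension $Z$, with values in $E$, to a square $\mathcal Q:=\{|t-t_*|\le r,\ |v|\le r\}$, such that*

$$\|\bar\partial Z(t+iv)\|_E\le2L\|b(t)\|_E\quad\text{a.e. in }\mathcal Q. \tag{4.2}$$

*Proof.* a) Construction. Let $r\le1$ and set

$$(\mathcal IG)(t+iv):=i\int_0^vU(\sigma)\,G(t+i(v-\sigma))\,\mathrm d\sigma .$$

Define

$$Z_0(t+iv):=U(v)X(t)+(\mathcal IX_d)(t+iv),\qquad Z_{j+1}:=Z_0+\mathcal I\,\mathcal N(\cdot,Z_j).$$

An integration by parts gives $\mathcal A\,\mathcal IX_d=U(v)X_d(t)-X_d(t+iv)+\mathcal IX_d'$. Hence $Z_0$ is continuous in $E$.

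Choose a ball around $X(t_*)$ on which $\mathcal N$ and $D_X\mathcal N$ are bounded, for $z$ near $t_*$. For small $r$ all the $Z_j$ take their values in this ball, and $rL\sup\|D_X\mathcal N\|\le\frac12$. The sequence then converges uniformly to some $Z$. Each $Z_j$ equals $X$ on the real axis.

b) Estimate. Let $G$, with values in $E$ or in $H\times H$, be continuous with $\bar\partial G$ bounded. Then

$$\bar\partial\,\mathcal IG=\mathcal I\,\bar\partial G-U(v)G(t). \tag{4.3}$$

If $G$ takes its values in the above ball and $\bar\partial G$ is bounded in $E$, then also

$$\bar\partial\,[\mathcal N(\cdot,G)]=D_X\mathcal N(\cdot,G)\,\bar\partial G . \tag{4.4}$$

For $G$ of class $C^1$ both identities follow by direct differentiation. The general case follows by mollification, under which $G$ converges locally uniformly and $\bar\partial G$ converges locally in $L^1$.

We have $\bar\partial[U(v)X(t)]=U(v)(\dot X-\mathcal AX)$. So (3.9) and (4.3) give

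$$\bar\partial Z_0=U(v)\big(\mathcal N(t,X(t))+b(t)\big),$$

which is bounded in $E$. By induction, $\bar\partial Z_j$ is bounded in $E$, and

$$\bar\partial Z_{j+1}=U(v)b(t)+\mathcal I\big[D_X\mathcal N(\cdot,Z_j)\,\bar\partial Z_j\big].$$

Consequently $\|\bar\partial Z_j(t+iv)\|_E\le2L\|b(t)\|_E+2^{-j}K$. We obtain (4.2) by passing to the weak limit in $L^2(\mathcal Q;E)$. $\square$

REMARK 4.3. *When $\mathcal B=\emptyset$, the mapping $\mathcal N$ of section 3.2 is a polynomial. In step a we may then use the ball of center $0$ and radius $1+\sup\|Z_0\|_E$. So $r$ and the bound on $Z$ can be chosen in terms of bounds for $X$ in $E$ on a given real neighborhood of $t_*$, and for $y_d$ on a given complex one. They do not depend on $\omega$.*

The second lemma is a variant of the similarity principle of Carleman, Bers and Vekua [14]. It differs in that $\bar\partial\phi(z)$ is compared with $\phi(\operatorname{Re}z)$ rather than with $\phi(z)$. Reading properties of a function of a real variable from the size of $\bar\partial$ of an extension is the theme of Dyn'kin [6].

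Let $D$ be the closed disc of center $t_*$ and radius $r$, and let $K_0r\le\frac14$. Denote by $\mathcal S$ the set of continuous $\phi:D\to\mathbb C^k$ such that $\bar\partial\phi$ is a function and

$$|\bar\partial\phi(z)|\le K_0|\phi(\operatorname{Re}z)|\quad\text{a.e. in }D. \tag{4.5}$$

LEMMA 4.4. *Let $\phi\in\mathcal S$.*

(i) *We have $\max_D|\phi|\le2\max_{\partial D}|\phi|$. On each smaller concentric disc, the $C^{1/2}$ norm of $\phi$ is at most $K\max_D|\phi|$, with $K$ independent of $\phi$.*

(ii) *If $\phi$ vanishes at a real interior point $\tau$, then $\phi/(z-\tau)$ extends to an element of $\mathcal S$.*

(iii) *Let $\tau_1,\dots,\tau_q$ be real, with $|\tau_j-t_*|\le r/4$, and assume that $\phi/\prod_j(z-\tau_j)$ belongs to $\mathcal S$. This holds in particular if the $\tau_j$ are distinct zeros of $\phi$. Then*

$$|\phi(z)|\le2\,(2/3)^q\max_D|\phi|\quad\text{for }|z-t_*|\le r/4. \tag{4.6}$$

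(iv) *Either $\phi$ vanishes near $t_*$, or (4.1) holds for some $q\ge 0$ and $\phi_0\ne0$.*

*Proof.* (i) Let $w$ be the convolution of $1/(2\pi z)$ with $\mathbf 1_D\bar\partial\phi$. Then $|w|\le rK_0\max_D|\phi|$, and the $C^{1/2}$ norm of $w$ on $D$ is at most $K\max_D|\phi|$. The function $\phi-w$ is holomorphic inside $D$. The maximum principle gives

$$\max_D|\phi|\le\max_{\partial D}|\phi|+2rK_0\max_D|\phi|,$$

and Cauchy's estimates give the Hölder bound.

(ii) Set $\psi:=\phi/(z-\tau)$. By (i), $\psi=O(|z-\tau|^{-1/2})$. Since $\tau$ is real, $|z-\tau|\ge|\operatorname{Re}z-\tau|$. Hence, away from $\tau$,

$$|\bar\partial\psi(z)|\le K_0\frac{|\phi(\operatorname{Re}z)|}{|z-\tau|}\le K_0|\psi(\operatorname{Re}z)| .$$

The middle term is $O(|z-\tau|^{-1/2})$, so it lies in $L^3(D)$. The convolution $w$ of $1/(2\pi z)$ with this $L^3$ function $\mathbf 1_D\bar\partial\psi$ is therefore continuous. The function $\psi-w$ is holomorphic away from $\tau$ and is $O(|z-\tau|^{-1/2})$. Its singularity is removable, and $\psi\in\mathcal S$.

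(iii) Apply (i) to the quotient. Each factor $|z-\tau_j|$ is at least $3r/4$ on $\partial D$, and at most $r/2$ when $|z-t_*|\le r/4$.

(iv) Divide by $z-t_*$ as long as the quotient vanishes at $t_*$. If this never stops, then $\phi=0$ near $t_*$ by (4.6). Otherwise $\phi=(z-t_*)^q\psi$ with $\psi\in\mathcal S$ and $\psi(t_*)\ne0$, and (4.1) follows from (i). $\square$

*Proof of theorem 4.1.* Extend $\phi$ by $\phi(z):=\Phi(z,Z(z))$. The chain rule (4.4) holds for $\Phi$ as well. With (4.2) and (3.10), it gives (4.5) near $t_*$ for some $K_0$. We decrease $r$ so that $K_0r\le\frac14$, and apply lemma 4.4(iv). If $\phi$ vanishes near $t_*$, so does $b$, and $Z$ is holomorphic by (4.2). $\square$

COROLLARY 4.5. *For a regular extremal, $X$, $u$ and $\eta$ are analytic on $(0,T)\setminus\mathcal T$, with values in $E$, $H$ and $\mathbb R^m$.*

*Proof.* At a point outside $\mathcal T$ there is a splitting with $\mathcal R=\emptyset$. Then $\Phi=0$, and theorem 4.1 shows that $X$ is analytic. So are $u=-\chi p/N$ and $\eta_{\mathcal B}=M_{\mathcal{BB}}^{-1}F_{\mathcal B}$. $\square$

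## 5. Structure of the contact set.

**5.1. A single constraint.** We recall that (2.3)-(2.4) are in force. The sign of $\gamma$ is arbitrary in this subsection.

THEOREM 5.1. *Let $m=1$, and let $(u,y)$ be a regular extremal with $h(T)>0$.*

(i) *The contact set has a finite structure, and $y$, $p$, $u$, $\eta$ are analytic on $(0,T)\setminus\mathcal T$.*

(ii) *On boundary arcs, $\eta$ is positive except at finitely many times. In particular, strict complementarity holds.*

(iii) *For each junction point $\tau$ there are an even integer $q\ge0$ and $\phi_0>0$ such that, as $t\to\tau$,*

$$h(t)\sim\frac{\phi_0\,(t-\tau)^{q+2}}{(q+1)(q+2)}\ \text{ outside }I,\qquad \eta(t)\sim\frac{\phi_0\,(t-\tau)^q}{M(\tau)}\ \text{ along a boundary arc.}$$

*If instead $h(T)=0$, junction points can accumulate only at $T$.*

*Proof.* Theorem 4.1 applies at every $t_*\in(0,T)$, with $\mathcal B=\emptyset$ and $\Phi=F$. This follows from section 3.2 if $t_*\in I$, and $b=0$ near $t_*$ otherwise. So the set of times near which $F$ vanishes identically is both open and closed in $(0,T)$.

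If this set is all of $(0,T)$, then $\eta=0$ and $h$ is affine. Since $h\ge0$ and $h(0)>0$, there is no contact time in $(0,T)$, and there is nothing more to prove. We may thus assume that the zeros of $F$ are isolated, and that (4.1) holds at every point.

By (3.3), $\ddot h\le F$ a.e. Moreover $\ddot h=F$ outside $I$, while $\ddot h=0$ and $\eta=F/M$ a.e. on $I$. On an open interval where $F<0$, the nonnegative function $h$ is strictly concave, so it has no zero. On an open interval where $F>0$, it is convex, so its zeros form an interval, possibly empty. Therefore, for every open interval $J\subset(0,T)$,

$$\#(\mathcal T\cap J)\le3\,\#\{t\in J;\ F(t)=0\}+2. \tag{5.1}$$

Hence $\mathcal T$ has no accumulation point in $[0,T)$. If $h(T)>0$, then $I$ is a compact subset of $(0,T)$, and (i) follows with corollary 4.5. Point (ii) follows from $\eta=F/M$ and the absolute continuity of $\mu$.

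At a junction point $\tau$ we have $0\le h(t)\le\int_\tau^t(t-s)F(s)\,\mathrm ds$ on both sides of $\tau$. So $q$ is even and $\phi_0>0$ in (4.1). The relations $\ddot h=F$ and $\eta=F/M$ then give (iii). $\square$

COROLLARY 5.2. *Let $n\in\{2,3\}$ and let (2.4) hold. For the model constraint, consider a regular extremal with $h(T)>0$. It is a local solution with quadratic growth of the cost in the $L^2$ norm of the control iff*

$$\int_0^T\Big(N|\tilde u|^2+(1+\eta)|\tilde y|^2-6\gamma(py,\tilde y^2)\Big)\mathrm dt>0$$

*for every nonzero solution $(\tilde u,\tilde y)$ of the linearized state equation such that $(y,\tilde y)=0$ on boundary arcs and $(y,\tilde y)\le0$ at touch points.*

*Proof.* This equivalence is proved in [4, theorems 4.1 and 4.3] under the additional hypotheses of finite structure and strict complementarity. Both hold by theorem 5.1. $\square$

**5.2. A uniform bound.** For the model constraint with $\gamma\ge0$, the remaining hypotheses on the solution can be removed.

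THEOREM 5.3. *Consider the model constraint, with $\gamma\ge0$.*

(i) *Every local solution is an extremal. Every extremal is regular and has $h(T)>0$, so that theorem 5.1 applies.*

(ii) *Let $R\ge1$. Assume that $|\nabla y_0|\le R$, that $g(y_0)\le-1/R$, and that $y_d$ has a holomorphic extension, bounded by $R$, to the points at distance less than $1/R$ from $[0,T]$. Then the number of junction points of an extremal with $\|u\|_{L^2}\le R$ is bounded by a constant depending only on $\Omega$, $T$, $N$, $\gamma$, $C$ and $R$, and not on $\omega$.*

For global solutions a bound on $u$ follows from the other bounds, since $u=0$ is feasible.

*Proof.* The constants $K$ and $\delta>0$ below depend only on the quantities listed in (ii). In steps a to c the only property of $y_d$ that is used is its bound on $(0,T)$. These steps therefore prove (i), upon taking $R$ large enough. We may assume that $I\ne\emptyset$.

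Multiplying (2.1) by $Ay$, we bound $y$ in $\mathcal Y$, and so in $C^{1/2}([0,T];H)$. We choose $\delta$ such that $h\ge1/(2R)$ on $[0,2\delta]$, and $|y|^2\ge C$ within distance $\delta$ of $I$.

a) Nondegeneracy. This step uses only feasibility. Let $\tau\in I$. On $[\tau-\delta,\tau]$ we have $\dot h\ge\lambda_1C-|u||\chi y|$. Since $h\ge0=h(\tau)$, an integration by parts gives $\int_{\tau-\delta}^\tau\dot h(t)(\tau-t+\varepsilon)^{-1}\mathrm dt\le0$ for every $\varepsilon>0$. By the Cauchy-Schwarz and Hardy inequalities,

$$\lambda_1C\log\Big(1+\frac\delta\varepsilon\Big)\le\int_{\tau-\delta}^\tau|u(t)|\,\frac{|\chi y(\tau)|+|y(t)-y(\tau)|}{\tau-t+\varepsilon}\,\mathrm dt\le R\Big(\frac{|\chi y(\tau)|}{\sqrt\varepsilon}+2\|\dot y\|_{L^2}\Big).$$

Fixing $\varepsilon$ small enough, we obtain

$$|\chi y(\tau)|\ge1/K\quad\text{for all }\tau\in I. \tag{5.2}$$

b) Bound on the multiplier. Let $\tau\in I$. There is $s\in(\tau-\delta,\tau-\delta/2)$ with $|\chi p(s)|=N|u(s)|\le NR\sqrt{2/\delta}$. Applying $\chi$ in (3.5), we get

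$$|\chi y(\tau)|\,\mu((s,\tau])\le|\chi p(s)|+|p(\tau)|+K\delta^{1/2}\big(1+\mu((s,T])\big).$$

After decreasing $\delta$, (5.2) and (2.7) give $\mu([\tau-\delta/2,T])\le K(1+\mu((\tau,T]))$. For $t\le T$, take for $\tau$ the last contact time in $[t-\delta/2,t]$, if there is one. In all cases,

$$\mu((t-\delta/2,T])\le K\big(1+\mu((t,T])\big).$$

Iterating from $t=T$, we obtain $\mu([0,T])\le K$.

c) The final time. Let $\tau$ be the last contact time. By (2.5), $|p(\tau)|\le K(T-\tau)$ and $p(\tau^-)=p(\tau)+\mu(\{\tau\})y(\tau)$. Then (3.6) gives

$$0\ge\dot h(\tau^-)\ge2\lambda_1C-K(T-\tau).$$

Decreasing $\delta$ again, we have $I\subset[2\delta,T-2\delta]$.

d) Compactness. By (5.2), lemma 3.2 applies on intervals of fixed length centered at the contact times. The estimates in the proof of proposition 3.1 are therefore uniform, and $\|X\|_E\le K$ on $[\delta/2,T-\delta/2]$. We also have $\eta\le K|F|$. By remark 4.3, near each $t_*\in[\delta,T-\delta]$ the function $F$ is the trace of an element of $\mathcal S$, for which $r$, $K_0$ and the maximum modulus are controlled uniformly.

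Suppose that (ii) fails along a sequence of data and extremals, with associated functions $F^j$ and $h^j$. By (5.1), the number of zeros of $F^j$ in $(\delta,T-\delta)$ tends to infinity. By lemma 4.4(i), a subsequence converges uniformly on this interval to some $F^\infty$. For each $t_*$, a further subsequence of the extensions converges uniformly on the disc of radius $r/2$, and (4.5) passes to the limit. Thus $F^\infty$ satisfies the alternative of lemma 4.4(iv) at every point of $(\delta,T-\delta)$.

Some interval $[t_*-r/4,t_*+r/4]$ contains an unbounded number of zeros of the $F^j$. By (4.6), $F^\infty$ vanishes on an interval, and therefore on all of $(\delta,T-\delta)$. But if $\tau_j$ is the first contact time, then

$$\frac1{2R}\le h^j(\delta)=\int_\delta^{\tau_j}(s-\delta)F^j(s)\,\mathrm ds\longrightarrow0,$$

a contradiction. $\square$

REMARK 5.4. *Analyticity cannot be replaced by smoothness. Take the model constraint, $\omega=\Omega$, $\gamma=0$, and a normalized eigenfunction $e$ of $A$. Given a compact subset of $(0,T)$, choose a smooth function $\theta$, vanishing near $T$, such that $\theta^2\le2C$ with equality exactly on this set. Put $y:=\theta e$, $p:=-N(\dot y+Ay)$ and $y_d:=y+\dot p-Ap$. Then $y$ is optimal, with $\mu=0$, and has the prescribed contact set.*

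**5.3. Several constraints.** Set $\mathcal T^{(0)}:=\mathcal T$, and let $\mathcal T^{(k+1)}$ be the set of accumulation points of $\mathcal T^{(k)}$ in $(0,T)$. These sets decrease with $k$.

THEOREM 5.5. *For a regular extremal, a time at which at most $k$ constraints are active does not belong to $\mathcal T^{(k)}$. In particular $\mathcal T^{(m)}=\emptyset$, and the extremal is analytic outside the countable set $\mathcal T$.*

The next lemma lets us eliminate one constraint on each side of a given time. Its first step is a one dimensional form of the monotonicity argument of Weiss [15].

LEMMA 5.6. *Let $h\in W^{2,\infty}$ and $\eta\in L^\infty$ map $(0,\varepsilon)$ into $\mathbb R^k_+$, with $\eta_ih_i=0$ and $h(0)=\dot h(0)=0$. Let $S(t)$ be Lipschitz, with $S(0)$ symmetric and positive definite. Assume that*

$$\ddot h+S\eta=t^q\big(\phi_0+O(t^{1/2})\big),\qquad q\ge0,\quad\phi_0\ne0 .$$

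*Then, on some interval $(0,\varepsilon')$, one of the components of $h$ is either everywhere positive or identically zero.*

*Proof.* a) Since $\eta\cdot\ddot h=0$ a.e., both $\eta$ and $\ddot h$ are $O(t^q)$. With $Q:=S(0)^{-1}$ and $\xi:=Q\phi_0\neq0$, we get

$$Q\ddot h+\eta=t^q\big(\xi+O(t^{1/2})\big). \tag{5.3}$$

Write $h=t^{q+2}w(\sigma)$ and $\eta=t^q\zeta(\sigma)$, where $\sigma=\log t$. As $\sigma\to-\infty$, the functions $w$, $w'$, $w''$ are bounded, and

$$Q\big(w''+(2q+3)w'+(q+1)(q+2)w\big)+\zeta=\xi+O(e^{\sigma/2}). \tag{5.4}$$

Multiply by $w'$ and integrate, using $\zeta\cdot w'=0$. This shows that $w'$ is square integrable near $-\infty$. Being Lipschitz, it tends to $0$.

Let $w(\sigma_j)\to\bar w$ with $\sigma_j\to-\infty$. Integrating (5.4) over $[\sigma_j,\sigma_j+1]$, we see that the vector $\xi-(q+1)(q+2)Q\bar w$ is nonnegative, and that its $i$th component vanishes if $\bar w_i>0$. Hence $\bar w$ is determined by the set of its positive components. The limit set of $w$ is finite and connected, so $w$ has a limit $\bar w$. If $\bar w\ne0$, some $h_i$ is positive for small $t>0$.

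b) Let $\bar w=0$. Then $\xi\ge0$, and $\psi:=\xi\cdot h$ is nonnegative and $o(t^{q+2})$. At almost every small $t$ with $\psi(t)>0$, there is an index $i$ with $\xi_i>0$ and $\eta_i(t)=0$. The $i$th line of (5.3) gives $|\ddot h|\ge t^q/K$. Multiplying (5.3) by $\ddot h$, we get

$$t^q\ddot\psi=\ddot h\cdot Q\ddot h+O(t^{2q+1/2}).$$

So, for small $t$, $\ddot\psi\ge t^q/K$ a.e. on $\{\psi>0\}$, while $\ddot\psi=0$ a.e. on $\{\psi=0\}$. Thus $\psi$ is convex and nondecreasing near $0$. If it were positive for all small $t>0$, we would have $\psi\ge t^{q+2}/K$, which is false. Hence $\psi$ vanishes near $0$, and so does each $h_i$ with $\xi_i>0$. $\square$

*Proof of theorem 5.5.* We prove by induction on $k$ that $t_*\notin\mathcal T^{(k)}$ whenever there is a splitting at $t_*$ with $\#\mathcal R\le k$. This is clear for $k=0$. Let $k\ge1$, and apply theorem 4.1 to the function $\Phi$ of (3.7).

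In case (i), $\eta_{\mathcal R}$ and $\ddot h_{\mathcal R}$ vanish near $t_*$. So does $h_{\mathcal R}$, and $t_*\notin\mathcal T$.

In case (ii), lemma 5.6 applies to (3.7). On some interval $(t_*,t_*+\varepsilon')$, one constraint in $\mathcal R$ is either always inactive or always active. If $\varepsilon'$ is small, every point of this interval therefore has a splitting with $\#\mathcal R\le k-1$, and lies outside $\mathcal T^{(k-1)}$. Reversing time in (3.7), we get the same conclusion to the left of $t_*$. Hence $t_*\notin\mathcal T^{(k)}$.

Finally, each set $\mathcal T^{(k)}\setminus\mathcal T^{(k+1)}$ is discrete, so $\mathcal T$ is countable. Analyticity is given by corollary 4.5. $\square$

## 6. Accumulation of junction points with two constraints.

We show that theorem 5.5 is sharp for $m=2$. We do not know whether it is sharp for $m\ge3$. In the example, the jump of $\eta_1$ at an exit point excites high frequencies, which the second constraint sees as oscillations on infinitely many time scales.

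THEOREM 6.1. *Let $\omega=\Omega$, $\gamma=0$, $N=1$, and let $r\ge1$ be an integer. There exist $T>0$, numbers $C_1,C_2$, and time-independent elements $c_1,c_2,y_0,y_d$ of $D(A^r)$, with $c_1,c_2$ orthonormal, having the following property. The unique solution of (P) under the constraints $(c_i,y(t))\le C_i$ is a regular extremal, and both constraints are inactive at $0$ and $T$. The set $I_1$ is a single boundary arc. Infinitely many boundary arcs of $I_2$, each of positive $\mu_2$ measure, accumulate at the right endpoint of $I_1$.*

*Proof.* We shift the time interval to $J:=[-\delta,\delta]$, with $\delta\le\frac12$, and set $q:=2r+2$. Let $(\nu_j,e_j)$ be the eigenvalues and orthonormal eigenfunctions of $\Lambda:=(A^2+1)^{1/2}$. We use a large parameter $R$. The constants $K$ are independent of $\delta$ and $R$.

a) Reduction. Let $c_1,c_2\in V$ be orthonormal, and let $\eta\in L^\infty(J)^2$ be extended by zero. Let $w$ be a finite linear combination of the functions $e^{-\nu_jt}e_j$. Set

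$$x(t):=w(t)+\tfrac12\sum_l\int_J\Lambda^{-1}e^{-|t-s|\Lambda}c_l\,\eta_l(s)\,\mathrm ds,\qquad h_i:=(c_i,x),\qquad w_i:=(c_i,w).$$

Then $-\ddot x+\Lambda^2x=\sum_l\eta_lc_l$, and so

$$\ddot h_i+\eta_i=F_i:=\ddot w_i+\sum_l\ell_{il}*\eta_l,\qquad\ell_{il}(t):=\tfrac12(\Lambda e^{-|t|\Lambda}c_i,c_l). \tag{6.1}$$

Suppose that

$$h_i\ge0,\qquad\eta_i\ge0,\qquad h_i\eta_i=0,\qquad h_i(\pm\delta)>0. \tag{6.2}$$

Put $\bar y:=A^{-1}(\dot x+Ax)(\delta)$, $y:=\bar y-x$ and $u:=-p:=\dot y+Ay$. Take as data $y_0:=y(-\delta)$, $y_d:=\Lambda^2\bar y$ and $C_i:=(c_i,\bar y)$. Since $\eta$ vanishes near $\pm\delta$, both $y_0$ and $y_d$ lie in the domain of every power of $A$. We have $p(\delta)=0$ and

$$-\dot p+Ap=\ddot y-A^2y=y-y_d+\sum_l\eta_lc_l .$$

Thus $(u,y)$ is a regular extremal. By strict convexity it is the unique solution. It remains to find $c_i$, $w$ and $\eta$ satisfying (6.2), with the required contact sets.

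b) The weights. Let $\vartheta(s):=e^{-s}(1-e^{-s})^{q+1}$. By Weyl's law, $\nu_{j+1}/\nu_j\to1$. For each $k\ge1$ we can therefore select eigenvalues $R^k\alpha_{k,0},\dots,R^k\alpha_{k,q+1}$ such that $\alpha_{k,j}\to j+1$ as $R\to\infty$, uniformly in $k$. Let $\vartheta_k(s)$ be $(-1)^{q+1}(q+1)!$ times the divided difference of $\alpha\mapsto e^{-\alpha s}$ at the nodes $\alpha_{k,j}$. For the nodes $1,\dots,q+2$ this expression equals $\vartheta(s)$.

The function $\vartheta_k$ is a combination of the $e^{-\alpha_{k,j}s}$ with bounded coefficients. It is nonnegative for $s\ge0$ and vanishes to order $q+1$ at $0$. Hence $|\vartheta_k^{(j)}(s)|\le Ks^{q+1-j}e^{-s/2}$ for $j\le q$ and $s\ge0$. Define

$$\Theta(t):=\operatorname{sgn}(t)\sum_{k\ge1}R^{-kq}\,\vartheta_k(R^k|t|).$$

This function is bounded in $W^{q,\infty}(\mathbb R)$ uniformly in $R$, and $|\Theta(t)|\le Kt^q$. Moreover,

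$$\Theta^{(q)}\to0\ \text{ in }L^1(\mathbb R)\text{ and uniformly away from }0,\quad\text{as }R\to\infty. \tag{6.3}$$

We have $\Theta'(t)=\sum_j\epsilon_je^{-\nu_j|t|}$, where the sum runs over the selected eigenvalues and $|\epsilon_j|\le K\nu_j^{1-q}$. On these modes put

$$(c_1,e_j):=(2|\epsilon_j|/\nu_j)^{1/2},\qquad(c_2,e_j):=\operatorname{sgn}(\epsilon_j)\,(c_1,e_j).$$

This part of $c_i$ has norm $O(1/R)$ in $D(A^r)$. Next fix, independently of $R$, two disjoint families of $q+3$ eigenfunctions with distinct eigenvalues. Give $c_i$ equal coefficients on the $i$th family, so that $|c_i|=1$, and let all its other coefficients be zero. Then

$$\ell_{12}=\ell_{21}=\Theta',\qquad(c_1,c_2)=2\int_0^\infty\Theta'=0 .$$

Take $w$ in the span of these two families. By the Vandermonde determinant, we can prescribe the derivatives of $w_1$ and $w_2$ at $0$ up to order $q+2$. The coefficients of $w$ are then bounded by $K$ times the prescribed values.

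For a function $G$ and $t\ne0$, let

$$\mathcal MG(t):=(q+1)(q+2)\,t^{-q-2}\int_0^t(t-s)G(s)\,\mathrm ds .$$

This is a weighted mean of $G(s)/s^q$ between $0$ and $t$. The positive function $\vartheta(s)/s^q$ tends to zero at $0$ and at $+\infty$. Its maximum, attained at some $s_0$, therefore exceeds that of $\mathcal M\vartheta$. Choose $\beta$ and $\varepsilon>0$ such that

$$\max_{s>0}\mathcal M\vartheta(s)<\beta-2\varepsilon<\beta+2\varepsilon<\vartheta(s_0)/s_0^q .$$

As $R\to\infty$, we have $\vartheta_k(s)/s^q\to\vartheta(s)/s^q$ uniformly in $k$ and $s>0$. Also $\mathcal M\vartheta_k(s)\le K\min(s,1/s)$. For $t>0$, in the sum $\mathcal M\Theta(t)=\sum_k\mathcal M\vartheta_k(R^kt)$, all terms but one thus add up to $O(R^{-1/2})$. For $t<0$ we have $\mathcal M\Theta(t)\le0$. So, for large $R$, and with $t_k:=s_0R^{-k}$,

$$\mathcal M\Theta\le\beta-2\varepsilon,\qquad\Theta(t_k)\ge(\beta+2\varepsilon)t_k^q. \tag{6.4}$$

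c) The choice of $w$. Let $K_1:=\beta+\varepsilon+\sup_{t\neq0}|\Theta(t)|/t^q$. Let $\mathcal K$ be the set of pairs $\eta$ such that:

- $\eta_1$ vanishes outside $[-\delta/2,0]$, is $1$-Lipschitz on this interval, and $\eta_1(0)=1$;
- $0\le\eta_2(t)\le K_1t^q$ a.e. on $J$.

This set is convex and weakly compact in $L^2(J)^2$. For $\eta\in\mathcal K$, an integration by parts gives $\ell_{21}*\eta_1=-\Theta+G$, where

$$G(t):=\eta_1(-\delta/2)\,\Theta(t+\delta/2)+\int_{-\delta/2}^0\Theta(t-s)\dot\eta_1(s)\,\mathrm ds .$$

By (6.3), the mean of $|G^{(q)}|$ between $0$ and $t$ tends to zero as $R\to\infty$, for fixed $\delta$, uniformly in $t\in J$ and $\eta\in\mathcal K$. If $P_1$ is the Taylor polynomial of $G$ of degree $q-1$ at $0$, we get $|G-P_1|\le o(1)\,t^q$.

Next, $|\ell_{22}^{(j)}(s)|\le K|s|^{-j}$ for $s\ne0$ and $j\le q$. Therefore

$$\Big|\ell_{22}(t-s)-\sum_{j<q}\ell_{22}^{(j)}(-s)\frac{t^j}{j!}\Big|\le K\,|t/s|^q .$$

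This follows from Taylor's formula when $|s|\ge2|t|$, and term by term otherwise. Integrating against $\eta_2$, we find a polynomial $P_2$ of degree less than $q$ such that $|\ell_{22}*\eta_2-P_2|\le K\delta t^q$. The coefficients of $P_1$ and $P_2$ are bounded by $K$ and are weakly continuous on $\mathcal K$.

We determine $w$ from $\eta$ by the following conditions:

- $h(0)=\dot h(0)=0$;
- $F_1(0)=1$, and $w_1^{(j)}(0)=0$ for $3\le j\le q+2$;
- $\ddot w_2(t)=\beta t^q-P_1(t)-P_2(t)+O(|t|^{q+1})$.

The coefficients of $w$ are again bounded and weakly continuous. The kernels $\ell_{il}$ are $K$-Lipschitz, so $F_1$ is $K\delta$-Lipschitz on $J$. We now fix $\delta$ small and then $R$ large, so that for all $\eta\in\mathcal K$

$$F_1\text{ is }1\text{-Lipschitz},\qquad|F_2(t)-\beta t^q+\Theta(t)|\le\varepsilon t^q\quad\text{on }J.$$

In particular $F_1\ge\frac12$ and $|F_2|\le K_1t^q$. Set $\Psi(t):=\int_0^t(t-s)F_2(s)\,\mathrm ds$ and $\varepsilon':=\varepsilon/((q+1)(q+2))$. By (6.4),

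$$\Psi(t)\ge\varepsilon't^{q+2}\ \text{ on }J,\qquad F_2(t_k)<0. \tag{6.5}$$

d) A fixed point. Let $\psi_0$ be the convex envelope of the $C^2$ function $\Psi$ on $J$. It belongs to $W^{2,\infty}(J)$, and $\ddot\psi_0=F_2\mathbf 1_{\{\psi_0=\Psi\}}$ a.e. By (6.5), $\varepsilon't^{q+2}\le\psi_0\le\Psi$, so that $\psi_0(0)=\dot\psi_0(0)=0$. Define $\psi$ by $\psi(0)=0$, taking for $\dot\psi$ the truncation of $\dot\psi_0$ at the levels $\pm\frac12\varepsilon'\delta^{q+1}$. Then

$$\psi\le\Psi,\quad\psi(\pm\delta)<\Psi(\pm\delta),\quad0\le\ddot\psi\le|F_2|,\quad(\Psi-\psi)\ddot\psi=0,\quad\dot\psi>0\text{ on }(0,\delta). \tag{6.6}$$

The mapping $\eta\mapsto(F_1\mathbf 1_{[-\delta/2,0]},\ \ddot\psi)$ sends $\mathcal K$ into itself. It is weakly continuous. Indeed, weak convergence of $\eta$ gives uniform convergence of $F$ and $\psi_0$, hence pointwise convergence of $\dot\psi$ inside $J$ and weak convergence of $\ddot\psi$. By the Schauder-Tychonoff theorem it has a fixed point.

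At this fixed point, (6.1) and $h(0)=\dot h(0)=0$ show that $h_1$ vanishes on $[-\delta/2,0]$ and is positive elsewhere, and that $h_2=\Psi-\psi$. So (6.2) holds by (6.6).

Near $t_k$ we have $\ddot h_2\le F_2<0$, and therefore $t_k\notin I_2$. On the other hand, $\int_0^t\eta_2=\dot\psi(t)>0$ for every $t\in(0,\delta)$. Hence infinitely many of the intervals $(t_{k+1},t_k)$ have positive $\mu_2$ measure. On $(0,\delta)$ only the second constraint can be active. By theorem 5.5, each of these intervals contains finitely many junction points, and so contains a boundary arc of positive $\mu_2$ measure. $\square$
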